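\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{\Large\bf Markov and jump kernels under Palm distributions:\\ a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Miyazawa \cite{M} states that a stationary strong Markov process keeps its transition kernel under the Palm distribution, and keeps its jump kernel if the counting instants are predictable. We show that both statements are false as printed, correct them, and derive them from a single identity for stopping times. We assume that a stopping time restarted at a counting instant is a stopping time, as the original proof does. For the second statement, we replace predictability by the existence of a jump kernel under the stationary law, and show that this is necessary for the conclusion. As an application, we give a direct proof of Miyazawa's heavy traffic limit for the finite $GI/G/1$ queue, under uniformly integrable second moments and a positive limiting variance.
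\end{abstract}

\noindent{\bf Keywords:} Palm distribution, strong Markov property, jump kernel, basic adjoint relationship, finite queue.

\section{Introduction}

Let $X(\cdot)$ be a strong Markov process with transition kernel $\TT_\bullet$, jointly stationary under $\PP$ with counting instants $t_1<t_2<\cdots$ that include its jump times. Its stationary equation, the basic adjoint relationship (BAR), contains expectations under the Palm distribution $\PP_0$ of these instants. To evaluate them, as in \cite{BDM}, one must know that the dynamics is the same under $\PP_0$ as under $\PP$. Theorem 3.1 of \cite{M} asserts this in two forms. For bounded continuous $f$, $t\ge0$ and finite stopping times $\tau$,
\begin{equation}\label{claim1}
\EE_0[f(X(\tau+t))\mid\F_\tau]=\TT_tf(X(\tau)),
\end{equation}
and, if the $t_n$ are predictable,
\begin{equation}\label{claim2}
\EE_0[f(X(t_n))\mid\F_{t_n-}]=\QQ_nf(X(t_n-)),\qquad n\ge0,
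\end{equation}
where $t_0=0$ and $\QQ_nf(x)=\EE[f(X(t_n))\mid X(t_n-)=x]$.

This theorem cannot be proved literally, for two reasons. First, \eqref{claim1} can fail when the filtration contains the $\PP$-null sets. The proof in \cite{M} uses that $t_m+\tau\circ\Theta_{t_m}$ is a stopping time, where $\Theta$ is the time shift. We state this as a condition (S) and verify it for the standard uncompleted filtrations. Second, predictability does not imply \eqref{claim2}, nor its counterpart under $\PP$, which is Lemma 2.2 of \cite{M}. Under (S), we prove \eqref{claim1} with no further restriction, and we prove \eqref{claim2} whenever $X(\cdot)$ has a jump kernel under $\PP$ (Theorem~\ref{thm:main}). In all other cases \eqref{claim2} is false (Proposition~\ref{prop:converse}).

The simplification comes from the observation that the strong Markov property and the jump property are two instances of one statement: a fixed random variable has mean zero when shifted by any stopping time. That statement passes from $\PP$ to $\PP_0$ in one line. So we need neither the transport of $\F_\tau$ by random shifts nor the ensuing computation with conditional expectations, and the jumps at $t_1,t_2,\ldots$ need no transfer argument of their own.

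We keep from \cite{M} the expansion of $\PP_0$ over counting instants, the restarted stopping time, and the treatment of $n=0$. Testing a process at stopping times is the standard way to identify an optional projection \cite[Chapter VI]{DM}. A closely related classical result is the invariance of the stochastic intensity under the Palm distribution \cite[Chapter 1]{BB}.

There are four sections. Section~\ref{sec:model} contains the counterexamples, the assumptions and the reformulation by stopping times. The theorem and its converse are proved in Section~\ref{sec:main}; the proof of the theorem needs only Lemma~\ref{lem:fair}. Section~\ref{sec:app} applies it to reprove the other theorem of \cite{M}, on a finite queue in heavy traffic.

\section{Modeling assumptions and fair random variables}\label{sec:model}

\subsection{Motivating examples}

Both examples have state space $\RR^2$ and one point process. They satisfy the assumptions (M1)--(M3), (D1) and (D2) of \cite{M}, which are recalled in Section~\ref{sec:frame}.

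\begin{example}[failure of \eqref{claim1}]\label{ex:null}
Take a unit rate Poisson process on $\RR$, on its canonical space $(\Omega,\F,\PP)$. Let $X(t)=(a(t),0)$, where $a(t)$ is the time since the last point in $(-\infty,t]$. Let $\F_t$ be generated by the points in $(-\infty,t]$ and the $\PP$-null sets of $\F$. Shifts preserve null sets, so $\Theta_s^{-1}\F_t\subset\F_{s+t}$. The strong Markov property of the Poisson process gives that of $X(\cdot)$.

The event $C=\{a(0)=0\}$ has $\PP(C)=0$ and $\PP_0(C)=1$. Hence every $A\in\F$ agrees $\PP_0$-a.s.\ with $A\cap C\in\F_0$. For $\tau=0$ and $t=1$, the left side of \eqref{claim1} is therefore $f(X(1))$, while the right side is constant. But $X(1)$ is not constant under $\PP_0$.
\end{example}

\begin{example}[failure of \eqref{claim2}]\label{ex:jump}
Let $\PP$ be uniform on $\Omega=[0,2)$, let $\Theta_t\omega=\omega+t \pmod 2$, and let every $\F_t$ be the Borel field. Put
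\[
X(t)=(x(\Theta_t\omega),0),\qquad
x(\omega)=\begin{cases}\omega-1,&0\le\omega<1,\\ 2-\omega,&1\le\omega<2,\end{cases}
\]
and count the times $t>0$ at which $\omega+t$ is an integer. Since $x$ is injective, the present state determines the future, so $X(\cdot)$ is strong Markov. Every random time is a stopping time, so each $t_n$, $n\ge1$, is predictable.

For $n\ge1$ we have $X(t_n-)=(0,0)$. On the other hand, $X(t_n)$ is $\F_{t_n-}$-measurable and takes each of the values $(\pm1,0)$ with probability $1/2$, under both $\PP$ and $\PP_0$. Thus \eqref{claim2} fails for every choice of $\QQ_n$, and so does Lemma 2.2 of \cite{M}.
\end{example}

\subsection{Framework for stationary processes}\label{sec:frame}

Let $(\Omega,\F,\PP)$ carry a filtration $\{\F_t\}$ and a jointly measurable semigroup of shifts $\{\Theta_t;t\ge0\}$. Let $X(\cdot)$ take values in a Euclidean space $S$, and let $N_1,\ldots,N_k$ be point processes. We keep the labels of \cite{M}.
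\begin{itemize}
\item[(M1)] $X(\cdot)$ and the $N_j(\cdot)$ are adapted and right continuous with left limits. For $s,t\ge0$, we have $\Theta_s^{-1}\F_t\subset\F_{s+t}$ and
\[
X(t)\circ\Theta_s=X(s+t),\qquad N_j(t)\circ\Theta_s=N_j(s+t)-N_j(s).
\]
\item[(M2)] The $N_j$ are simple and locally finite.
\end{itemize}
Let $0<t_1<t_2<\cdots$ be the instants counted by at least one $N_j$, taken to be finite as in \cite{M}. Let $N_0$ count them, and put $t_0=0$.
\begin{itemize}
\item[(M3)] $X(\cdot)$ jumps only at the $t_n$.
\item[(D1)] Every $\Theta_t$ preserves $\PP$.
\item[(D2)] $0<\alpha_0\equiv\EE[N_0(1)]<\infty$.
\end{itemize}
We never use (M3). The Palm distribution $\PP_0$ is defined, for bounded random variables $Z$, by
\begin{equation}\label{palm}
\alpha_0\EE_0[Z]=\sum_{m\ge1}\EE[Z\circ\Theta_{t_m};\,t_m\le1].
\end{equation}

Stopping times may be infinite unless called finite. For a stopping time $\tau$ and $A\in\F_\tau$, let $\tau_A$ be the stopping time equal to $\tau$ on $A$ and to $\infty$ elsewhere. The following condition excludes Example~\ref{ex:null}.
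\begin{itemize}
\item[(S)] For every stopping time $\tau$ and $m\ge1$, $t_m+\tau\circ\Theta_{t_m}$ is a stopping time.
\end{itemize}
By truncation, it suffices to require this for finite $\tau$. In that form, it is the fact quoted in \cite{M} from \cite[Section 1.3]{CW}.

\begin{remark}\label{rem:S}
Condition (S) holds in the following standard settings. Write $\sigma=t_m+\tau\circ\Theta_{t_m}$.

(a) Let $\F_t=\G_{t+}$, where $\G_t$ is generated up to time $t$ by $X(\cdot)$, the $N_j(\cdot)$ and any other real right continuous processes that shift like $X(\cdot)$. Checking on generators gives $\Theta_{t_m}^{-1}\G_v\subset\F_{t_m+v}$. Since $\{\tau<v\}\in\G_v$,
\[
\{\sigma<u\}=\bigcup_{v>0\text{ rational}}\Theta_{t_m}^{-1}\{\tau<v\}\cap\{t_m+v<u\}\in\F_u,
\]
which suffices for a right continuous filtration.

(b) Let $(\Omega,\F)$ be standard Borel and each $\F_u$ countably generated, as for the raw filtration on a path space. The event $\{\sigma\le u\}\in\F$ is the union over $s\le u$ of the sets $\{t_m=s\}\cap\Theta_s^{-1}\{\tau\le u-s\}\in\F_u$, so it is a union of atoms of $\F_u$. Blackwell's theorem \cite[III.26]{DM} says that, in this setting, such an event belongs to $\F_u$.
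\end{remark}

For $n\ge1$, $\F_{t_n-}$ is generated by the sets $B\cap\{u<t_n\}$ with $u\ge0$ and $B\in\F_u$. These sets form a $\pi$-system containing $\F_0$. At time $0$ we use the conventions of the proof in \cite{M}. Namely, $X(0-)$ is a random variable, measurable for a $\sigma$-field $\F_{0-}\subset\F$, such that
\begin{equation}\label{zero}
X(0-)\circ\Theta_{t_m}=X(t_m-),\qquad \Theta_{t_m}^{-1}\F_{0-}\subset\F_{t_m-},\qquad m\ge1.
\end{equation}

\subsection{Framework for a Markov process}

Let $\TT_tf$ and $\QQ f$ be bounded Borel functions on $S$, given for $f\in C_b(S)$ and $t\ge0$. For a probability measure $\PP'$ on $(\Omega,\F)$, consider the identities
\begin{align}
\EE'[f(X(\tau+t))\mid\F_\tau]&=\TT_tf(X(\tau)),\label{SM}\\
\EE'[f(X(t_n))\mid\F_{t_n-}]&=\QQ f(X(t_n-)).\label{J}
\end{align}
Under $\PP'$, the process is \emph{strong Markov with kernel $\TT_\bullet$} if \eqref{SM} holds for all $f$, $t$ and finite stopping times $\tau$. It \emph{has jump kernel $\QQ$} if \eqref{J} holds for all $f$ and $n\ge1$.

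\begin{definition}
For a bounded random variable $Z$, put $Z[\tau]=Z\circ\Theta_\tau$ on $\{\tau<\infty\}$ and $Z[\tau]=0$ elsewhere. We call $Z$ \emph{fair} under $\PP'$ if $\EE'Z[\tau]=0$ for every stopping time $\tau$.
\end{definition}

Fix $f$ and $t$, and put
\[
U=f(X(t))-\TT_tf(X(0)),\qquad V_n=f(X(t_n))-\QQ f(X(t_n-)),\quad n\ge0.
\]

\begin{lemma}\label{lem:fair}
Assume (M1) and (M2). Under any $\PP'$,
\begin{itemize}
\item[(a)] \eqref{SM} holds for all finite stopping times if and only if $U$ is fair;
\item[(b)] \eqref{J} holds for all $n\ge1$ if and only if $V_1$ is fair.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Equation \eqref{SM} says that $\EE'U[\tau_A]=0$ for $A\in\F_\tau$, so it follows from fairness. Conversely, given any stopping time $\tau$, apply it to $\tau\wedge c$ and $A=\{\tau\le c\}$, and let $c\to\infty$.

(b) The variable $V_1[\tau]$ looks at the first count after $\tau$, that is,
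\[
V_1[\tau]=\sum_{n\ge1}V_n1(t_{n-1}\le\tau<t_n).
\]
The $n$-th event here is the union over rational $v\ge0$ of $\{t_{n-1}\le\tau\le v\}\cap\{v<t_n\}$, so it lies in $\F_{t_n-}$. Hence \eqref{J} implies fairness. Conversely, for a generator $A=B\cap\{u<t_n\}$ of $\F_{t_n-}$, take $\tau=(u\vee t_{n-1})_A$. Then $V_1[\tau]=V_n1_A$, so $\EE'[V_n;A]=0$. The $\pi$-$\lambda$ theorem gives \eqref{J}.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (M1), (M2), (D2) and (S).
\begin{itemize}
\item[(i)] If $X(\cdot)$ is strong Markov with kernel $\TT_\bullet$ under $\PP$, then it is strong Markov with the same kernel under $\PP_0$. That is, \eqref{claim1} holds.
\item[(ii)] If $X(\cdot)$ has jump kernel $\QQ$ under $\PP$, then, for $f\in C_b(S)$,
\[
\EE_0[f(X(t_n))\mid\F_{t_n-}]=\QQ f(X(t_n-))\quad\PP_0\text{-a.s.},\qquad n\ge0,
\]
with the conventions \eqref{zero} for $n=0$.
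\end{itemize}
\end{theorem}

\begin{proof}
Let $Z$ be fair under $\PP$, and let $\tau$ be a stopping time. By (S), $\tau_m=(t_m+\tau\circ\Theta_{t_m})_{\{t_m\le1\}}$ is a stopping time. By \eqref{palm} and the semigroup property,
\[
\alpha_0\,\EE_0Z[\tau]=\sum_{m\ge1}\EE Z[\tau_m]=0.
\]
So $Z$ is fair under $\PP_0$. By Lemma~\ref{lem:fair}, the choice $Z=U$ proves (i), and $Z=V_1$ proves (ii) for $n\ge1$. For $n=0$ and $A\in\F_{0-}$, the event $A_m=\Theta_{t_m}^{-1}A\cap\{t_m\le1\}$ lies in $\F_{t_m-}$, so $\alpha_0\EE_0[V_0;A]=\sum_{m\ge1}\EE[V_m;A_m]=0$.
\end{proof}

We next show that no case in which \eqref{claim2} holds is lost by the hypothesis of (ii), even if the kernels in \eqref{claim2} depend on $n$.

\begin{proposition}\label{prop:converse}
Assume (M1), (M2), (D1) and (D2). If \eqref{claim2} holds for all $f\in C_b(S)$ and $n\ge1$ with some bounded Borel functions $\QQ_nf$, then $X(\cdot)$ has jump kernel $\QQ_1$ under $\PP$.
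\end{proposition}

\begin{proof}
We use the classical invariance and inversion formulas \cite[Section 1.2]{BB}: for bounded $Z$,
\begin{equation}\label{inv}
\EE_0[Z\circ\Theta_{t_1}]=\EE_0[Z],\qquad
\EE[Z]=\alpha_0\int_0^\infty\EE_0[Z\circ\Theta_s;\,s<t_1]\,ds.
\end{equation}
They hold for one-sided shifts as well. To see this, put $G=\int_0^{t_1}Z\circ\Theta_s\,ds$ and take expectations in
\begin{align*}
\sum_{m=1}^{N_0(1)}(Z[t_{m+1}]-Z[t_m])&=Z[t_1]\circ\Theta_1-Z[t_1],\\
\sum_{m=1}^{N_0(1)}G\circ\Theta_{t_m}&=\int_0^1Z\circ\Theta_s\,ds+G\circ\Theta_1-G.
\end{align*}
In the second identity, start with $Z\ge0$ vanishing on $\{t_1>c\}$, so that $G$ is bounded, and then use monotone convergence and linearity.

By the first formula in \eqref{inv}, the $\PP_0$-law of $(X(t_n-),X(t_n))$ does not depend on $n\ge1$. By \eqref{claim2}, each $\QQ_nf$ is a version of the conditional mean of $f$ of the second coordinate given the first. So $\QQ_n$ may be replaced by $\QQ\equiv\QQ_1$, and $V_1$ is fair under $\PP_0$. For a stopping time $\tau$, (M1) shows that $\sigma_s=(s+\tau\circ\Theta_s)_{\{s<t_1\}}$ is a stopping time. The second formula in \eqref{inv} gives
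\[
\EE V_1[\tau]=\alpha_0\int_0^\infty\EE_0V_1[\sigma_s]\,ds=0,
\]
and Lemma~\ref{lem:fair}(b) completes the proof.
\end{proof}

\begin{remark}
Under (D1), part (ii) yields \eqref{claim2} with the kernels $\QQ_n$ of \cite{M} for $n\ge1$. Indeed, $\QQ$ is a version of $\QQ_n$ by \eqref{J}. The version does not matter under $\PP_0$, since \eqref{inv} gives
\[
\PP(X(t_n-)\in B)=\alpha_0\EE_0[t_1;\,X(t_n-)\in B].
\]
For $n=0$ one must read $\QQ_0=\QQ$, as the proof in \cite{M} does, because under $\PP$ there is a.s.\ no count at a fixed time.
\end{remark}

\begin{remark}
Predictability does produce a jump kernel under a continuity condition, by the argument used for Feller processes in \cite[Section 2.4]{CW}. Let $X(\cdot)$ be strong Markov under $\PP$, and let each $t_n$, $n\ge1$, be the increasing limit of stopping times $\tau_i<t_n$. Suppose that, for each $f$ and $h>0$, there is a Borel function $g_h$ with $|g_h|\le\sup|f|$ such that $\TT_hf(X(s))\to g_h(X(t_n-))$ a.s.\ as $s\uparrow t_n$, for all $n\ge1$. The $\F_{\tau_i}$ generate $\F_{t_n-}$, so letting $i\to\infty$ in \eqref{SM} gives
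\[
\EE[f(X((t_n+h)-))\mid\F_{t_n-}]=g_h(X(t_n-)).
\]
Letting $h=1/l\downarrow0$ gives \eqref{J} with $\QQ f=\limsup_{l}g_{1/l}$. In queueing models, \eqref{J} can usually be read off from the construction, as we do next.
\end{remark}

\section{Application to a queue with a finite waiting room}\label{sec:app}

Consider a sequence of $GI/G/1$ queues indexed by $r\downarrow0$, each assumed to be stationary. We omit the index. The system holds at most $\ell\ge2$ customers. Inter-arrival and service times are distributed as positive random variables $T_1$ and $T_2$, with means $1/\lambda$ and $1/\mu$. Put $c_1=\mathrm{Var}(\lambda T_1)$ and $c_2=\mathrm{Var}(\mu T_2)$. As in \cite{M}, an arrival is handled before a simultaneous departure. We assume:
\begin{itemize}
\item[(4.a)] $T_1^2$ and $T_2^2$ are uniformly integrable over $r$;
\item[(4.b)] $\lambda$ and $\mu$ have finite positive limits, and $c_1+c_2\to\sigma^2>0$;
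\item[(4.c)] $1-\lambda/\mu=rb+o(r)$ for some $b\in\RR$;
\item[(4.d)] $r\ell\to\ell_0\in(0,\infty)$.
\end{itemize}
These follow from the conditions of \cite{M}, where $\sigma^2>0$ is implicit. Let $L$ be the stationary number in the system, let $p=\PP(L=0)$, and let $q$ be the Palm probability that an arrival is lost. Put
\[
\beta=\frac{2b}{\sigma^2},\qquad \pi(x)=\frac{e^{-\beta x}}{\int_0^{\ell_0}e^{-\beta y}\,dy},\quad 0\le x\le\ell_0 .
\]

\begin{theorem}[{\cite[Theorem 4.1]{M}}]\label{thm:queue}
For stationary queues satisfying (4.a)--(4.d), the law of $rL$ converges weakly to the law with density $\pi$, and
\[
p=\tfrac12\sigma^2\pi(0)\,r+o(r),\qquad q=\tfrac12\sigma^2\pi(\ell_0)\,r+o(r).
\]
\end{theorem}

\begin{remark}
The proof in \cite{M} uses exponential test functions with implicitly defined exponents, quotes their expansions, and treats $b=0$ separately. We avoid these steps by using a compensated queue length and a Stein equation. This technique is taken from Braverman and Scully \cite{BS1,BS2}; here it is carried out with two boundaries and without third moments. For earlier Brownian approximations of this queue and its loss rate, see \cite{BW,W}.
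\end{remark}

\begin{proof}
Take $X=(Y,R_1,R_2)$, where $Y=(L-1)^+$, $R_1$ is the residual inter-arrival time, and $R_2$ is the residual service time, set to $0$ when the server is idle. We work on the two-sided path space with the filtration of Remark~\ref{rem:S}(a). Each jump consists of one or both of the following steps, in this order.
\begin{itemize}
\item[1.] If $R_1=0$, reset it to a fresh $T_1$. Add $1$ to $Y$, except on the loss event $\Lambda=\{Y=\ell-1\}$.
\item[2.] If now $R_2=0$ and $Y\ge1$, reset $R_2$ to a fresh $T_2$ and subtract $1$ from $Y$.
\end{itemize}
Which steps occur at $t_n$ is determined by $X(t_n-)$. The fresh samples are independent of $\F_{t_n-}$, because $t_n$ and the path on $[0,t_n)$ are functions of $X(0)$ and the earlier samples. So $X(\cdot)$ has a jump kernel.

Let $\alpha_j$ be the rate of step $j$, which is finite because arrivals are renewal. Let $\PP_j$ be $\PP_0$ conditioned on step $j$ occurring at time $0$. Under $\PP_j$, state variables denote their values just before that step. By Theorem~\ref{thm:main}(ii), $T_j$ keeps its law under $\PP_j$ and is independent of these values. Write $\HH f=-\sum_j1(R_j>0)\,\partial f/\partial R_j$, and let $\Delta_jf$ be the change of $f(X)$ in step $j$. The increment of $f(X)$ over $[0,1]$ has mean zero, which gives the BAR
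\begin{equation}\label{bar}
\EE[\HH f]+\alpha_1\EE_1[\Delta_1f]+\alpha_2\EE_2[\Delta_2f]=0.
\end{equation}
In each use below, $f$ is locally Lipschitz, $f(X)$ and $\HH f$ are integrable, and the jumps are bounded or nonnegative.

\medskip\noindent\emph{Residual times.}
Taking $f=R_j\wedge x$ gives
\begin{equation}\label{res}
\PP(0<R_j\le x)=\alpha_j\EE[T_j\wedge x].
\end{equation}
Hence $\alpha_1=\lambda$, $\alpha_2=\mu(1-p)$ and $\EE(R_j-x)^+=\frac12\alpha_j\EE[((T_j-x)^+)^2]$. By (4.a), $R_1$ and $R_2$ are uniformly integrable under $\PP$. Taking $f=(R_1\wedge1)(R_2-x)^+$ and dropping $\Delta_2f\ge0$ gives
\[
\lambda\,\EE[T_1\wedge1]\,\EE_1(R_2-x)^+\le\EE(R_2-x)^++\PP(R_2>x).
\]
By the Cauchy--Schwarz inequality, $\EE[T_1\wedge1]\ge(\EE T_1)^2/(1+\EE T_1^2)$, which is bounded away from $0$. So $R_2$ is also uniformly integrable under $\PP_1$.

\medskip\noindent\emph{Expansion of the BAR.}
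Put $W=Y-\lambda R_1+\mu R_2$. Then
\[
\HH W=\lambda-\mu+\mu1(R_2=0),\quad \Delta_1W=1-\lambda T_1-1_\Lambda,\quad \Delta_2W=\mu T_2-1.
\]
Let $g$ be smooth with compact support, and let $F'=g$. For an increment $\delta$, the second order Taylor remainder of $F$ is $O(\delta^2(|\delta|\wedge1))$. For $\delta=r\Delta_jW$ its mean is $o(r^2)$, by (4.a). So \eqref{bar} for $f=F(rW)$, divided by $r$, reads
\begin{multline}\label{expand}
(\lambda-\mu)\EE[g(rW)]+\frac r2\sum_{j=1}^2\alpha_jc_j\EE_j[g'(rW)]\\
+\mu\EE[g(rW);R_2=0]-\lambda\EE_1[g(rW);\Lambda]=O(rq)+o(r).
\end{multline}
We have $W=-\lambda R_1$ when the server is idle, and $W=\ell-1+\mu R_2$ just before a loss. So the two boundary terms in \eqref{expand} add up to
\begin{equation}\label{bdry}
\mu p\,g(0)-\lambda q\,g(r\ell-r)+O(r)\big(\EE[R_1;R_2=0]+\EE_1[R_2;\Lambda]\big).
\end{equation}
It follows that $\mu p\,g(0)-\lambda q\,g(r\ell-r)=O(r)$. Taking $g$ equal to $1$ near one of the points $0,\ell_0$ and to $0$ near the other shows that $p,q=O(r)$. By uniform integrability, the last term of \eqref{bdry} is then $o(r)$.

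To remove the remaining Palm expectations, take $f=g'(rW)(R_j\wedge x)$ with $x=r^{-1/2}$ in \eqref{bar}. Since $|\HH W|$ and $\EE_i|\Delta_iW|$ are bounded, the changes of the first factor contribute $O(rx)$, and
\[
\EE[g'(rW);\,0<R_j\le x]=\alpha_j\EE[T_j\wedge x]\,\EE_j[g'(rW)]+O(r^{1/2}).
\]
Both sides of \eqref{res} tend to $1$ for this $x$, so $\EE_j[g'(rW)]=\EE[g'(rW)]+o(1)$. Also $\EE|rW-rL|=O(r)$. Dividing \eqref{expand} by $\mu r$, we obtain
\begin{equation}\label{limit}
\EE\big[\tfrac12\sigma^2g'(rL)-b\,g(rL)\big]+\frac pr\,g(0)-\frac qr\,g(\ell_0)\longrightarrow0.
\end{equation}
As $rL$ is bounded, this holds for every smooth $g$.

\medskip\noindent\emph{Identification of the limit.}
For smooth $\varphi$, put $\bar\varphi=\int_0^{\ell_0}\varphi(x)\pi(x)\,dx$ and
\[
g(x)=\frac2{\sigma^2}\,e^{\beta x}\int_0^xe^{-\beta y}(\varphi(y)-\bar\varphi)\,dy.
\]
Then $g(0)=g(\ell_0)=0$ and $\frac12\sigma^2g'-bg=\varphi-\bar\varphi$. So \eqref{limit} gives $\EE[\varphi(rL)]\to\bar\varphi$, which is the weak convergence. For general $g$, the expectation in \eqref{limit} therefore tends to
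\[
\tfrac12\sigma^2\int_0^{\ell_0}(g\pi)'(x)\,dx=\tfrac12\sigma^2\big(g(\ell_0)\pi(\ell_0)-g(0)\pi(0)\big).
\]
The choices $g(x)=\ell_0-x$ and $g(x)=x$ give the formulas for $p$ and $q$.
\end{proof}

\end{document}
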